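# Persistence Spheres as Functions of the Filtration: Convexity and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistence sphere is a support function, and so it is convex in the direction at which it is evaluated. We ask whether it is also convex in the filtration that produced the diagram. The answer splits the sphere into two halves. On one half, a single explicit correction makes it convex on every simplicial complex. On the other half, the Lipschitz constant of any convex correction may have to grow linearly with the size of the complex. We characterize all continuous functions of persistence diagrams that are convex in the filtration, and we obtain a bi-continuous vectorization whose coordinates all have this property. The same splitting governs linear homotopies of filtrations with $N$ simplices. The number of diagram points above a line of negative slope can change on the order of $N^2$ times. For a line of positive slope, such as a persistence threshold, it changes only $O(N^{4/3})$ times, and the exponent $4/3$ is optimal.

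**Keywords:** Topological Data Analysis, Persistence Spheres, Topological Optimization, Vineyards, Parametric Matroids

## 1 Introduction

A topological learning pipeline has two stages. A filtration is turned into a persistence diagram (PD), and the PD is turned into a vector. Persistence spheres (PSs) were introduced for the second stage by Pegoraro (2025), building on Koshevoy and Mosler (1998) and on Gotovac Đogaš and Mandarić (2024), and were refined by Pegoraro (2026). They represent a PD by the support function of a lift zonoid, and they are stable with a continuous inverse. Here we study the composition of the two stages. Does the convexity built into a PS survive when the filtration becomes the variable?

**Optimizing over Filtrations.** The filtrations of a fixed complex form a convex polytope, but the persistence pairing changes across a large arrangement of hyperplanes. The theory of topological losses therefore treats them as non-convex functions that are locally Lipschitz and piecewise smooth (Carrière et al., 2021; Leygonie et al., 2022). See Carrière et al. (2026) for a survey. The closest convexity result we know concerns total persistence, whose concavity follows from its expression through spanning acycles (Hiraoka and Shirai, 2017; Skraba et al., 2020). Total persistence, however, does not see how births are paired with deaths.

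**Vineyards and Matroids.** Along a segment of filtrations with $N$ simplices, the PD traces a vineyard, which can be followed through $O(N^2)$ transpositions (Cohen-Steiner et al., 2006). This gives a quadratic bound on how often the number of bars longer than a threshold can change. We are not aware of a better bound in the literature. Matroids have been used to compute persistence (Henselman and Ghrist, 2016), and minimum weight bases under linearly varying weights are well understood (Dey, 1998; Eppstein, 1998). PSs turn out to connect these two subjects.

**Main Contributions.** We show that, on a quarter of the sphere, the unweighted PS is the value of a minimum weight basis problem, once bars of length zero are included (Theorem 1). We then prove the following.

- We characterize the continuous functions of PDs, linear or not, that are convex in the filtration (Theorem 2). This is an analogue of the theorem of Davis (1957) on convex functions of eigenvalues.
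- We derive from PSs a stable vectorization, with continuous inverse, that is convex in the filtration (Corollary 1). We know of no earlier injective vectorization with this convexity property.
- For smooth weightings, we determine exactly the directions in which the PS is a difference of convex functions with bounds independent of the complex (Theorem 3).
- We lower the quadratic bound on threshold crossings to $O(N^{4/3})$. Simplicial complexes attain this up to logarithms, in every positive degree and over every finite field (Theorem 4).

All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Filtrations and Persistence Diagrams

Fix a field $\mathbb F$ and a homological degree $k\ge0$. Set
$$T=\{(x,y)\mid 0\le x\le y\le1\},\qquad \Delta=\{(x,y)\mid x=y\}.$$

**Definition 1.** For a finite simplicial complex $K$, we denote by $\operatorname{Filt}(K)$ the polytope of functions $f:K\to[0,1]$ such that $f(\sigma)\le f(\tau)$ whenever $\sigma\subset\tau$. Lipschitz constants on $\operatorname{Filt}(K)$ refer to $\|f\|_1=\sum_\sigma|f(\sigma)|$.

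Let $\partial$ be the boundary matrix whose *rows* are the $k$-simplices and whose *columns* are the $(k+1)$-simplices. We write $\partial[I,J]$ for its submatrices and $r$ for its rank. Order the rows, and the columns, by increasing $f$, breaking ties arbitrarily. Matrix reduction pairs $r$ rows with $r$ columns, according to the following rule (Cohen-Steiner et al., 2006).

**Proposition 1.** If $S$ is a terminal segment of the rows and $C$ is an initial segment of the columns, the number of pairs in $S\times C$ is $\operatorname{rank}\partial[S,C]$.

**Definition 2.** The *verbose diagram* of $f$ (Usher and Zhang, 2016) is
$$\bar\mu_f=\sum_{\text{pairs }(\sigma,\tau)}\delta_{(f(\sigma),f(\tau))}.$$
The PD $\mu_f$ is its restriction to $T\setminus\Delta$. Infinite bars are discarded.

These measures do not depend on how ties are broken. For a measure $\mu$ we write $\langle\mu,g\rangle=\int g\,d\mu$ and $\operatorname{Pers}(\mu)=\frac12\langle\mu,y-x\rangle$.

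The filtrations compatible with given orders form a closed polytope. On it, the coordinates of the points of $\bar\mu_f$ are fixed and distinct coordinates of $f$. Hence $\bar\mu_f$ depends continuously on $f$. Moreover, if $g$ is $\Lambda$-Lipschitz on $T$ for the $\ell^1$ norm, then $f\mapsto\langle\bar\mu_f,g\rangle$ is $\Lambda$-Lipschitz.

We denote by $W_1$ the 1-Wasserstein distance between PDs, with ground norm $\|\cdot\|_\infty$. The next criterion is due to Divol and Lacombe (2021).

**Proposition 2.** $W_1(\mu_n,\mu)\to0$ if and only if $\mu_n\to\mu$ vaguely on $\{x<y\}$ and $\operatorname{Pers}(\mu_n)\to\operatorname{Pers}(\mu)$.

**Remark 1.** Examples can be moved to higher degrees. Join $K$ with the boundary of a $j$-simplex, give that boundary the value $0$, and give each other simplex $\sigma*\rho$ the value $f(\sigma)$. Every sublevel set is suspended $j$ times, so the PD moves unchanged from degree $k$ to degree $k+j$. The operation is linear in $f$, and it increases sizes and norms by bounded factors.

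### 2.2 Persistence Spheres

For $v=(v_0,v_1,v_2)\in\mathbb R^3$ we set
$$a_v(x,y)=v_0+v_1x+v_2y,\qquad L_v=\{a_v=0\}.$$

**Definition 3** (Pegoraro, 2025). The PS of $\mu$ with weighting $\omega$ is
$$\varphi^\omega_\mu(v)=\langle\mu,\ \omega\cdot\operatorname{ReLU}(a_v)\rangle,\qquad v\in\mathbb S^2.$$

We omit $\omega$ when $\omega\equiv1$, and we use the same formula for all $v\in\mathbb R^3$.

**Definition 4.** A weighting is *smooth* if it is of class $C^2$ on $T$, zero on $\Delta$, and positive on $T\setminus\Delta$.

The weightings of exponent one proposed by Pegoraro (2025), including those used in the experiments there, are smooth.

### 2.3 Minimum Weight Bases and Polynomial Multiplication

Consider a finite family of vectors with real weights. A basis extracted from the family contains at most $\rho(s)$ vectors of weight $\le s$, where $\rho(s)$ is the rank of all vectors of weight $\le s$. The greedy basis attains this bound for all $s$ at once, and it has minimum weight (Edmonds, 1971).

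A *breakpoint* of a piecewise affine function is a point at which it is not locally affine.

**Proposition 3** (Dey, 1998). In a matroid with $n$ elements whose weights are affine functions of $t$, the minimum weight of a basis has $O(n^{4/3})$ breakpoints as a function of $t$.

General position is not needed here, since a small perturbation of the weights cannot reduce the number of breakpoints.

**Proposition 4** (Cantor and Kaltofen, 1991). The coefficients of the product of two polynomials of degree less than $n$ are computed, over any ring, by a straight-line program with $O(n\log n\log\log n)$ additions, subtractions and multiplications.

## 3 Persistence Spheres of Filtrations

We start with a formula that does not involve the persistence pairing. Let $\mathcal M$ be the set of pairs $(I,J)$ such that $\partial[I,J]$ is square and invertible, including $(\emptyset,\emptyset)$. This set does not depend on $f$. We write $f(I)=\sum_{\sigma\in I}f(\sigma)$.

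**Theorem 1.** If $v_1\ge0\ge v_2$, then
$$\varphi_{\bar\mu_f}(v)=\max_{(I,J)\in\mathcal M}\big(v_0|I|+v_1f(I)+v_2f(J)\big).\tag{1}$$
In particular, $f\mapsto\varphi_{\bar\mu_f}(v)$ is convex. Up to an affine function of $f$, it is minus the minimum weight of a column basis of $[\mathrm{Id}\mid\partial]$, for weights that are affine in $f$.

**Remark 2.** For $v_1=-v_2$ only the lengths of the bars appear, and (1) amounts to the description of a Smith normal form through minors (compare Zomorodian and Carlsson, 2005). It is the independence of $v_1$ and $v_2$ that gives access to the positions of the bars. The identification of invertible minors with bases of $[\mathrm{Id}\mid\partial]$ is classical (Schrijver, 1979).

### 3.1 Convexity Theorems

**Definition 5.** A continuous function $G:T^n\to\mathbb R$, symmetric in its $n$ points, is *admissible* if:

1. $G$ is convex;
2. $G$ is non-decreasing in each birth and non-increasing in each death;
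3. whenever two bars are nested, $G$ does not increase if their two births, or their two deaths, are both replaced by their average.

Let $F$ be a real function on PDs supported in $T$. We set $F_n(p_1,\dots,p_n)=F\big(\sum_{p_i\notin\Delta}\delta_{p_i}\big)$.

**Theorem 2.**

(a) If $G:T^r\to\mathbb R$ is admissible, then $f\mapsto G(\bar\mu_f)$ is convex on $\operatorname{Filt}(K)$.

(b) Let $F$ be $W_1$-continuous. Then $f\mapsto F(\mu_f)$ is convex for every $K$ if and only if every $F_n$ is admissible.

(c) Let $g:T\to\mathbb R$ be continuous. The functions $\sum_{i=1}^n g(p_i)$ are all admissible if and only if $g$ is convex, non-decreasing in $x$, non-increasing in $y$, and
$$g(x,y)+g(x',y')\le g(x,y')+g(x',y)\qquad\text{for }x\le x'\le y\le y'.\tag{2}$$

Condition 2 forces $F(\mu)\le F(0)$. Thus a PS of the ordinary diagram is convex for all $K$ only in directions where it vanishes identically. On a suitable part of the sphere, subtracting total persistence removes this obstruction. Consider the spherical triangle
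$$\Omega=\{v\in\mathbb S^2\mid a_v(0,0)\le0,\ a_v(1,1)\le0,\ a_v(0,1)\ge0\}.$$
For $v\in\Omega$, the function $\operatorname{ReLU}(a_v)$ vanishes on $T\cap\Delta$. So no weighting is needed, and $\varphi_\mu(v)$ also agrees with the signed sphere of Pegoraro (2026).

**Corollary 1.** For PDs supported in $T$, define $\psi_\mu:\Omega\to\mathbb R$ by
$$\psi_\mu(v)=\varphi_\mu(v)-2\operatorname{Pers}(\mu).$$
Then:

- $f\mapsto\psi_{\mu_f}(v)$ is convex for every $K$ and every $v\in\Omega$;
- $\|\psi_\mu-\psi_\nu\|_\infty\le2W_1(\mu,\nu)$;
- if $\psi_{\mu_n}\to\psi_\mu$ pointwise, then $W_1(\mu_n,\mu)\to0$.

For instance, finding the filtration closest to a given one subject to constraints $\psi_{\mu_f}(v_i)\le c_i$ is a convex program.

**Remark 3.** Some restriction on the range of $f$ is necessary. If all real values are allowed, the proof of Theorem 2(b) shows that $F_n$ is convex on $\{x\le y\}^n$. It is constant when one point slides along $\Delta$, and hence along every parallel line (Rockafellar, 1970, Section 8). So $F$ depends only on the lengths of the bars, and no convex vectorization is injective.

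We now turn to weighted PSs on the whole sphere. Define
$$E(f)=\langle\bar\mu_f,e\rangle,\qquad e(x,y)=x^2-xy+y^2-3(y-x).$$
The function $E$ is 4-Lipschitz, and it is convex by Theorem 2.

**Theorem 3.** Let $\omega$ be a smooth weighting, let $v\in\mathbb S^2$, and set $\Phi(f)=\varphi^\omega_{\mu_f}(v)$.

(a) Suppose that $v_1v_2\le0$, or that $L_v$ misses the interior of $T$. Then $\Phi+\lambda E$ is convex for every $K$, with $\lambda>0$ depending only on $\omega$. So $\Phi$ is a difference of two convex functions whose Lipschitz constants are bounded in terms of $\omega$ alone.

(b) For every other $v$, there are $c>0$ and complexes with arbitrarily large numbers $N$ of simplices such that, whenever $\Phi$ is a difference of two convex $\Lambda$-Lipschitz functions, $\Lambda\ge cN$.

**Remark 4.** Lower-star and Vietoris–Rips filtrations depend on parameters $\theta$ through convex functions $f_\theta(\sigma)$. If $\Psi$ is convex and $\Lambda$-Lipschitz on $\operatorname{Filt}(K)$, then $\Psi(f)+\Lambda\sum_\sigma f(\sigma)$ is convex and non-decreasing. It therefore remains convex after substituting $f=f_\theta$. So Corollary 1 and Theorem 3(a) also give explicit differences of convex functions in pixel values or point coordinates, on any convex set of parameters where the values stay in $[0,1]$.

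### 3.2 Complexity Theorem

Let $f_t$ be a segment in $\operatorname{Filt}(K)$. The function $t\mapsto\varphi_{\mu_{f_t}}(v)$ is piecewise affine. We also consider the number of points on the positive side of $L_v$:
$$n_v(t)=\mu_{f_t}(\{a_v>0\}).$$
For $v$ proportional to $(-s,-1,1)$, it counts the finite bars longer than $s$. A *jump* of $n_v$ is a time at which its one-sided limits differ.

**Definition 6.** Over all segments of filtrations of complexes with at most $N$ simplices, $B_v(N)$ is the largest number of breakpoints of $t\mapsto\varphi_{\mu_{f_t}}(v)$, and $J_v(N)$ is the largest number of jumps of $n_v$.

**Theorem 4.** Suppose that $v_2>0$ and that $L_v$ meets the interior of $T$.

(a) If $v_1>0$, then $B_v(N)$ and $J_v(N)$ are $\Theta(N^2)$.

(b) If $v_1<0$, then $B_v(N)$ and $J_v(N)$ are $O(N^{4/3})$, with an absolute constant.

(c) If $v_1<0$, $k\ge1$, and $\mathbb F$ has characteristic $p>0$, then for large $N$ both are at least
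$$c\,\big(N/\log^2N\big)^{4/3},$$
with $c>0$ depending only on $k$ and $p$.

## 4 Case Studies

We now describe the two families of filtrations behind the lower bounds. In both, $(x_*,y_*)$ is a point of $L_v$ in the interior of $T$.

### 4.1 The "Combs" Case Study

Let $k=0$ and $v_1,v_2>0$. Fix an integer $m\ge1$ and a small $\eta>0$. The complex is a star with $3m+1$ leaves. Each leaf has a parameter $s$, and we assign
$$x_*+s/v_1\ \text{ to the leaf},\qquad y_*-(s+3\eta/2)/v_2\ \text{ to its edge}.$$
The centre has value $x_*+4m\eta/v_1$. The parameters form a fixed comb and a sliding comb:
$$2j\eta\quad(0\le j\le2m),\qquad 2j\eta+t\quad(0\le j<m),\qquad t\in[0,2m\eta].$$
We take $\eta$ so small that all bars lie in a fixed closed disc around $(x_*,y_*)$, contained in the interior of $T$.

**Lemma 1.** At the times $t=i\eta$, $0\le i\le2m$, no point of $\mu_{f_t}$ lies on $L_v$. There is a fixed set of $2m$ points, all with $a_v=\eta/2$, such that the part of $\mu_{f_t}$ in $\{a_v>0\}$ consists of all of them for even $i$, and of $m$ of them for odd $i$.

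### 4.2 The "Incidences" Case Study

Let $k=1$, $v_1<0<v_2$, and $\operatorname{char}\mathbb F=p>0$. The idea of turning point–line incidences into changes of a minimum basis comes from Eppstein (1998). Writing the incidence matrix directly into a simplicial complex would cost at least one simplex per incidence, and would give only a linear bound. We avoid this by building a fast multiplication algorithm into the complex.

Fix $q\ge4$. We use the grid of Elekes (2002), with integer parameters:

- the points $(i,j)$, with $0\le i<q$ and $0\le j<q^2$;
- the lines $z=ct+b$, with $0\le c<q$ and $|b|\le q^2$.

A line is *even* or *odd* according to the parity of $c$. Each point lies on exactly one line for each $c$.

Apply the shear $(t,z)\mapsto(t+z/q^2,z)$. The points $P=(t_P,z_P)$ now have distinct abscissae. Each line $\ell$ is the graph of an affine function $\ell(t)$, whose slope $m_\ell$ is a strictly increasing function of $c$.

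**Lemma 2.** There is a two-dimensional simplicial complex $K_0$, with $O(q^3\log^2q)$ simplices, containing hollow triangles $\gamma_\ell,\gamma_P^+,\gamma_P^-$ that pairwise meet only in a common base vertex. The space $H_1(K_0;\mathbb F)$ has a basis $(e_P)$ such that
$$[\gamma_P^\pm]=e_P,\qquad[\gamma_\ell]=\sum_{P\in\ell}e_P.$$

For $t\in[-1,q+1]$, set
$$z_\ell(t)=\ell(t)+\varepsilon m_\ell^2,\qquad z_P^\pm(t)=2Z\pm M(t-t_P).$$
The *sample times* of $P$ are the $q$ numbers $t_P-2\varepsilon m_\ell$, with $\ell\ni P$. We choose the constants in the following order.

1. Take $Z$ such that $|z_\ell(t)|<Z$ for all $\ell$, all $t$, and all $\varepsilon\le1$.
2. Take $M$ such that $\min_\pm z_{P'}^\pm(t_P)<-2Z$ whenever $P'\ne P$.
3. Take $\varepsilon>0$ such that the sample times of distinct points lie in disjoint subintervals of $(-1,q+1)$, and such that at the sample times of $P$
$$z_P^\pm>Z,\qquad\min_\pm z_{P'}^\pm<-Z\quad(P'\ne P).\tag{3}$$

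The complex $K$ is obtained from $K_0$ by filling every $\gamma_P^\pm$, and every $\gamma_\ell$ with $\ell$ odd. Its filtration is:

| Simplices | Value of $f_t$ |
|---|---|
| vertices | $0$ |
| edges of $\gamma_\ell$, $\ell$ even | $x_*+\eta z_\ell(t)/\lvert v_1\rvert$ |
| all other simplices of $K_0$ | $(x_*+y_*)/2$ |
| triangle filling $\gamma_\ell$, $\ell$ odd | $y_*+\eta z_\ell(t)/v_2$ |
| triangle filling $\gamma_P^\pm$ | $y_*+\eta z_P^\pm(t)/v_2$ |

We take $\eta>0$ so small that the values near $x_*$ and near $y_*$ stay in $(0,1)$, on opposite sides of $(x_*+y_*)/2$.

**Lemma 3.** Near the sample time of $P$ associated with $\ell$, we have $n_v=1$ if $\ell$ is even and $n_v=0$ if $\ell$ is odd.

## 5 Conclusion and Broader Impact

Persistence spheres are convex in the filtration, up to a universal correction, in all directions with $v_1v_2\le0$. A triangle of such directions already determines the diagram and its Wasserstein topology. The remaining directions can oscillate quadratically often along a segment. This gives a theoretical reason to prefer the first half of the sphere when designing losses, although we have not tested its effect in practice.

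Some questions remain open. Theorem 4 leaves a logarithmic gap, and our lower bound does not cover degree zero or characteristic zero. It would also be useful to list the $O(N^{4/3})$ threshold crossings without following the whole vineyard.

## References

- L. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.* 18, 1970.
- D. Cantor, E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. *Acta Inform.* 28, 1991.
- M. Carrière, F. Chazal, M. Glisse, Y. Ike, H. Kannan, Y. Umeda. Optimizing persistent homology based functions. *ICML*, 2021.
- M. Carrière, Y. Ike, T. Lacombe, N. Nishikawa. Persistence-based topological optimization: a survey. arXiv:2603.24613, 2026.
- D. Cohen-Steiner, H. Edelsbrunner, D. Morozov. Vines and vineyards by updating persistence in linear time. *SoCG*, 2006.
- C. Davis. All convex invariant functions of Hermitian matrices. *Arch. Math.* 8, 1957.
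- T. Dey. Improved bounds for planar $k$-sets and related problems. *Discrete Comput. Geom.* 19, 1998.
- V. Divol, T. Lacombe. Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. *J. Appl. Comput. Topol.* 5, 2021.
- J. Edmonds. Matroids and the greedy algorithm. *Math. Program.* 1, 1971.
- G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and his Mathematics II*, 2002.
- D. Eppstein. Geometric lower bounds for parametric matroid optimization. *Discrete Comput. Geom.* 20, 1998.
- V. Gotovac Đogaš, M. Mandarić. Topological data analysis for random sets and its application in detecting outliers and goodness of fit testing. arXiv:2404.04702, 2024.
- G. Henselman, R. Ghrist. Matroid filtrations and computational persistent homology. arXiv:1606.00199, 2016.
- Y. Hiraoka, T. Shirai. Minimum spanning acycle and lifetime of persistent homology in the Linial–Meshulam process. *Random Structures Algorithms* 51, 2017.
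- G. Koshevoy, K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli* 4, 1998.
- J. Leygonie, S. Oudot, U. Tillmann. A framework for differential calculus on persistence barcodes. *Found. Comput. Math.* 22, 2022.
- M. Pegoraro. Persistence spheres: bi-continuous representations of persistence diagrams. arXiv:2509.16999, 2025.
- M. Pegoraro. Persistence spheres: a bi-continuous linear representation of measures for partial optimal transport. arXiv:2603.15384, 2026.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- A. Schrijver. Matroids and linking systems. *J. Combin. Theory Ser. B* 26, 1979.
- P. Skraba, G. Thoppe, D. Yogeshwaran. Randomly weighted $d$-complexes: minimal spanning acycles and persistence diagrams. *Electron. J. Combin.* 27, 2020.
- M. Usher, J. Zhang. Persistent homology and Floer–Novikov theory. *Geom. Topol.* 20, 2016.
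- A. Zomorodian, G. Carlsson. Computing persistent homology. *Discrete Comput. Geom.* 33, 2005.

## A Proofs of the Results

### Proof of Theorem 1

Let $R$ be the set of rows. In $[\mathrm{Id}\mid\partial]$, give the identity column of $\sigma\in R$ the weight $w(\sigma)=v_0+v_1f(\sigma)$, and give the column $\tau$ of $\partial$ the weight $w(\tau)=-v_2f(\tau)$.

The bases are the sets $(R\setminus I)\sqcup J$ with $(I,J)\in\mathcal M$. Such a basis has weight $w(R)-(w(I)-w(J))$, and $w(I)-w(J)$ is the expression maximized in (1).

The vectors of weight $\le s$ have rank $|R\cap\{w\le s\}|+\beta(s)$, where
$$\beta(s)=\operatorname{rank}\partial[\{w>s\},\{w\le s\}].$$
By Section 2.3, every basis satisfies
$$|J\cap\{w\le s\}|-|I\cap\{w\le s\}|\le\beta(s),$$
and the greedy basis gives equality for all $s$. Since $|I|=|J|$, the left side integrates over $\mathbb R$ to $w(I)-w(J)$. So the maximum in (1) equals $\int\beta$.

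By the signs of $v_1$ and $v_2$, the rows with $w>s$ form a terminal segment, and the columns with $w\le s$ form an initial segment. By Proposition 1, $\beta(s)$ counts the pairs with $w(\tau)\le s<w(\sigma)$. Hence
$$\int\beta=\sum_{\text{pairs}}\operatorname{ReLU}(w(\sigma)-w(\tau))=\varphi_{\bar\mu_f}(v).\qquad\blacksquare$$

### Proof of Theorem 2

**(a)** By continuity, it suffices to prove convexity along generic segments in the interior of $\operatorname{Filt}(K)$. Such a segment crosses the hyperplanes $f(\sigma)=f(\sigma')$ one at a time. In the interior all bars have positive length, because $\partial[\{f\ge s\},\{f\le s\}]=0$ for every $s$.

Convexity on a segment is a local property. Where the pairing is locally constant, it follows from condition 1. The pairing can change only when two adjacent rows, or two adjacent columns, are transposed. We use the transposition analysis of Cohen-Steiner et al. (2006), in the following form.

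Suppose the rows $\sigma,\sigma'$ are transposed, and let $S$ be the set of later rows. Only one terminal segment changes. By Proposition 1, all other rows keep their partners, and the set $Q$ of columns paired with $\sigma$ or $\sigma'$ is the same on both sides. If $Q$ is empty, nothing changes.

Otherwise, let $\tau$ be the earliest column of $Q$, and let $C$ be the initial segment ending at $\tau$. Then
$$\operatorname{rank}\partial[S\cup\{\sigma,\sigma'\},C]>\operatorname{rank}\partial[S,C].$$
So one of the two rows, say $\sigma$, raises the rank on its own. Thus $\sigma$ is paired with $\tau$ on the side where $\sigma$ is the later row. If it is also paired with $\tau$ on the other side, the pairing does not change. If not, *the later row is paired with $\tau$ on both sides*.

In this last case, put $m=(f(\sigma)+f(\sigma'))/2$ and $s=|f(\sigma)-f(\sigma')|/2$. On both sides, the bars involved are
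$$(m+s,y)\quad\text{if }|Q|=1,\qquad(m+s,y),\ (m-s,y')\ \text{ with }y\le y'\quad\text{if }|Q|=2.$$
Thus, locally, $G(\bar\mu_f)=H(u,s)$, where $u$ collects $m$ and the other coordinates and is linear in $f$. The function $H$ is convex by condition 1. Condition 2 or 3 gives $H(u,0)\le H(u,s)$, so $H$ is non-decreasing in $s\ge0$. Since $s$ is a convex function of $f$, the composition is convex.

For two columns, the same argument applies to the transposed matrix with both orders reversed. The bars involved are $(x,m-s)$, possibly together with $(x',m+s)$ where $x'\le x$.

**(b)** Sufficiency follows from (a), since $F(\mu_f)=F_r(\bar\mu_f)$. For necessity, Remark 1 allows us to use graphs in degree zero.

A star with centre at value $0$, leaves at values $x_i$, and edges at values $y_i$ has the bars $(x_i,y_i)$. This gives condition 1. Adding such a star as a separate component also lets us add arbitrary fixed bars to each graph below.

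| Filtered graph | Finite bars |
|---|---|
| An edge of value $y$, with endpoints $m+s$ and $m-s$ | $(m+\lvert s\rvert,y)$ |
| The same, joined to a vertex of value $0$ by an edge of value $y'\ge y$ | $(m+\lvert s\rvert,y)$, $(m-\lvert s\rvert,y')$ |
| A hollow triangle with one edge at $0$, opposite vertex $x$, and other edges $m\pm s$ | $(x,m-\lvert s\rvert)$ |
| A path with vertices $0,x,x'$ in this order, $x'\le x$, and edges $m\pm s$ | $(x,m-\lvert s\rvert)$, $(x',m+\lvert s\rvert)$ |

In each case $F(\mu_f)$ is an even convex function of $s$, so it is smallest at $s=0$. The second and fourth rows give condition 3. The first and third give condition 2 for all sufficiently small moves starting at $m\in(0,1)$. Iteration and continuity then give it in general.

**(c)** Conditions 1 and 2 are the stated convexity and monotonicity of $g$. Assume them, and consider nested bars $(x,y')$ and $(x',y)$. Averaging their births, or their deaths, gives the midpoint between this configuration and the configuration $(x,y),(x',y')$, suitably labelled. So (2) and convexity imply condition 3.

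Conversely, condition 3 gives
$$g(m,y')-g(m-s,y')\le g(m+s,y)-g(m,y).$$
Take $s=(x'-x)/n$ and sum over $m=x+s,x+2s,\dots,x'-s$. Letting $n\to\infty$ yields (2). $\blacksquare$

### Proof of Corollary 1

For $v\in\Omega$ we have $-1\le v_1\le0\le v_2\le1$. The function $g=\operatorname{ReLU}(a_v)-(y-x)$ is convex and vanishes on $T\cap\Delta$. It satisfies (2) because $v_1v_2\le0$. Its gradient is $(1,-1)$ or $(1+v_1,v_2-1)$, so it has the required monotonicity. Theorem 2 gives the first claim.

The same gradients show that $g$ is 2-Lipschitz for $\|\cdot\|_\infty$. Summing over a partial matching gives the second claim.

Now suppose $\psi_{\mu_n}\to\psi_\mu$ pointwise. Choose $v\in\Omega$ with $a_v(0,1)=0$. Then $a_v\le0$ on $T$, so $\operatorname{Pers}(\mu_n)\to\operatorname{Pers}(\mu)$. It follows that $\varphi_{\mu_n}\to\varphi_\mu$ on $\Omega$, and that the $\mu_n$ have bounded mass on compact subsets of $T\setminus\Delta$.

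Every subsequence therefore has a further subsequence converging vaguely to a locally finite sum $\nu$ of Dirac masses on $T\setminus\Delta$. For $v$ in the interior of $\Omega$, the function $\operatorname{ReLU}(a_v)$ has compact support in $T\setminus\Delta$. So $\varphi_\nu=\varphi_\mu$ there, and both sums are locally finite in $v$.

Let $u\in T\setminus\Delta$, with $u\ne(0,1)$. The values of $a_v$ at the three vertices of $T$ can be prescribed freely up to scale. Hence the great circle $\{v\mid a_v(u)=0\}$ meets the interior of $\Omega$. Distinct points give distinct circles, so the jump of the gradient at a generic point of this arc determines the multiplicity of $u$.

Thus $\nu$ and $\mu$ agree away from $(0,1)$. Evaluating at any interior $v$ shows that they also agree at $(0,1)$. So $\mu_n\to\mu$ vaguely, and Proposition 2 concludes the proof. $\blacksquare$

### Proof of Lemma 1

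Sort the parameters as $s_1\ge s_2\ge\cdots$, and put $s_0=4m\eta$. The edges enter in this order. Each new leaf is at least as old as every vertex already connected to the centre. So the $j$-th edge creates the bar
$$\big(x_*+s_{j-1}/v_1,\ y_*-(s_j+3\eta/2)/v_2\big),$$
at which $a_v=s_{j-1}-s_j-3\eta/2$.

At time $i\eta$, every gap $s_{j-1}-s_j$ is $0$, $\eta$ or $2\eta$. For even $i$, the gaps of size $2\eta$ are the $2m$ gaps of the fixed comb. For odd $i$, exactly $m$ of these are split in half. $\blacksquare$

### Proof of Theorem 3

**(a)** On $T$ we have
$$\nabla^2e\succeq\mathrm{Id},\qquad e_{xy}=-1,\qquad e_x\ge1,\qquad e_y\le-1.$$
Choose $\lambda$ bounding the norms of the gradient and the Hessian of $\omega a_v$ on $T$, for all $v\in\mathbb S^2$. Then both $\lambda e$ and $\omega a_v+\lambda e$ satisfy the conditions of Theorem 2(c).

Set $g=\omega\operatorname{ReLU}(a_v)$. Since $g$ vanishes on $\Delta$, we have $\Phi+\lambda E=\langle\bar\mu_f,g+\lambda e\rangle$. Also
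$$g+\lambda e=\max\{\lambda e,\ \omega a_v+\lambda e\}$$
is convex and has the required monotonicity. If $L_v$ misses the interior of $T$, this maximum equals one of its two terms throughout $T$, and we are done.

Suppose instead that $v_1v_2\le0$. For almost every $x$, the function $y\mapsto\partial_x(g+\lambda e)(x,y)$ is non-increasing away from $L_v$. It has at most one jump, of size $\operatorname{sign}(v_2)\,v_1\omega\le0$. So it is non-increasing, and integration in $x$ gives (2). Theorem 2 now gives convexity. The Lipschitz bounds follow from Section 2.1.

**(b)** We have $\varphi^\omega_{\mu_f}(v)-\varphi^\omega_{\mu_f}(-v)=\langle\mu_f,\omega a_v\rangle$. By the first step of (a), this is a difference of convex functions with bounded Lipschitz constants. So we may assume $v_1,v_2>0$. By Remark 1, we may also assume $k=0$.

Use the filtrations of Section 4.1, for which $N=6m+3$. Let $\omega_0>0$ be the minimum of $\omega$ on the disc chosen there. Let $d_i$ be the difference quotient of $t\mapsto\Phi(f_t)$ on $[i\eta,(i+1)\eta]$, for $0\le i<2m$. By Lemma 1, the $d_i$ alternate in sign and $|d_i|\ge m\omega_0/2$. Hence
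$$\sum_i|d_{i+1}-d_i|\ge(2m-1)m\omega_0.$$

The segment has $\ell^1$ speed $V=m(1/v_1+1/v_2)$. For a convex $\Lambda$-Lipschitz function, the corresponding quotients are monotone and lie in $[-\Lambda V,\Lambda V]$. For a difference of two such functions, the sum above is therefore at most $4\Lambda V$. This gives $\Lambda\ge cN$. $\blacksquare$

### Proof of Lemma 2

The shear preserves incidences, so we use the original coordinates. Regard the $e_P=e_{i,j}$ as indeterminates over $\mathbb F_p$, and put $u_\ell=\sum_{P\in\ell}e_P$.

As in Bluestein (1970), we rewrite the incidence relation $j=ci+b$ as
$$2j-i^2+(c-i)^2=2b+c^2.$$
So $u_\ell$ is the coefficient of $X^cY^{2b+c^2}$ in
$$\Big(\sum_{i,j}e_{i,j}X^iY^{2j-i^2}\Big)\Big(\sum_{|d|<q}X^dY^{d^2}\Big).$$
Clear the negative exponents and substitute $Y=X^{3q}$. This identifies no two monomials of the product, and it leaves a product of univariate polynomials of degree $O(q^3)$. By Proposition 4, all the $u_\ell$ are computed with $O(q^3\log^2q)$ operations in the ring $\mathbb F_p[(e_P)]$.

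Keep only the homogeneous part of degree one of each intermediate result. Each operation becomes an $\mathbb F_p$-linear combination of two earlier linear forms, and so it can be replaced by $O(p)$ additions. We obtain a list of $O(q^3\log^2q)$ linear forms that starts with the $e_P$ and contains every $u_\ell$. Each later entry is the sum of two earlier entries, possibly equal.

Take a bouquet of oriented hollow triangles, one for each entry of the list, together with further triangles $\gamma_\ell$ and $\gamma_P^\pm$. For each addition $w=w'+w''$, attach a disc along the edge path $\gamma_w^{-1}\gamma_{w'}\gamma_{w''}$. In the same way, attach discs identifying $\gamma_\ell$ with a loop of $u_\ell$, and $\gamma_P^\pm$ with the loop of $e_P$.

Each relation eliminates one new generator. So $H_1$ has basis $(e_P)$, and the classes of the loops are as stated.

Finally, each attaching path $o_1,\dots,o_n$ has length $n\le9$. Its disc is triangulated using new vertices $b,b_1,\dots,b_n$ and the triangles $o_io_{i+1}b_i$, $b_ib_{i+1}o_{i+1}$, $b_ib_{i+1}b$, with indices modulo $n$. The result is a simplicial complex with a bounded number of simplices per disc. $\blacksquare$

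### Proof of Lemma 3

Fix a sample time of $P$, and consider the sublevel complex at $y_0=y_*-\eta Z/v_2$. It contains $K_0$. By (3) and the choice of $Z$, its additional triangles kill exactly the span of the $e_{P'}$ with $P'\ne P$. So its first homology is one-dimensional, spanned by $e_P$. In it, $[\gamma_\ell]\ne0$ exactly when $P\in\ell$.

Hence exactly one bar is alive at level $y_0$. It is born when the first loop of an even line through $P$ appears. It dies when the first loop of an odd line through $P$ is filled. At this bar,
$$a_v=\eta\Big(\min_{\ell\ni P,\ \ell\text{ odd}}z_\ell(t)-\min_{\ell\ni P,\ \ell\text{ even}}z_\ell(t)\Big).\tag{4}$$

No edge enters after level $y_0$. So every other bar has death at most $y_0$ and birth greater than $x_*-\eta Z/|v_1|$. It follows that $a_v<0$ at all other bars.

At the time $t=t_P-2\varepsilon m_{\ell_0}$, every line $\ell\ni P$ satisfies
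$$z_\ell(t)=z_P-\varepsilon m_{\ell_0}^2+\varepsilon(m_\ell-m_{\ell_0})^2.$$
This is minimized only by $\ell_0$. So (4) is positive if $\ell_0$ is even and negative if $\ell_0$ is odd. All the inequalities used are strict, so the conclusion also holds at nearby times. $\blacksquare$

### Proof of Theorem 4

We first compare $\mu_{f_t}$ with $\bar\mu_{f_t}$. By Proposition 1, the multiplicity of $(s,s)$ in $\bar\mu_{f_t}$ is the rank of $\partial[\{f_t\ge s\},\{f_t\le s\}]$. The non-zero entries of this matrix are incidences $\sigma\subset\tau$ with $f_t(\sigma)=f_t(\tau)=s$.

The affine function $f_t(\tau)-f_t(\sigma)$ is non-negative. If it vanishes at an interior time, it vanishes identically. So the matrix splits into blocks indexed by affine functions of $t$, and each block is independent of $t$. Thus, in the interior of the segment, the diagonal points of $\bar\mu_{f_t}$ move affinely. They account for at most $N$ breakpoints and $N$ jumps, and we may prove the upper bounds for $\bar\mu_{f_t}$.

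**(a)** A breakpoint or jump can occur only where the segment crosses one of the hyperplanes
$$f(\sigma)=f(\sigma')\qquad\text{or}\qquad a_v(f(\sigma),f(\tau))=0,$$
where, in the second family, $\sigma$ is a row and $\tau$ is a column. There are $O(N^2)$ such hyperplanes.

For the lower bound, take the segment of Section 4.1, which lies in the interior of $\operatorname{Filt}(K)$. Perturb it so that it crosses these hyperplanes transversally and one at a time. By Lemma 1, a small perturbation preserves the values of $n_v$ at the times $i\eta$. These values alternate between $2m$ and $m$.

At each jump, the pairing is now locally constant and exactly one point crosses $L_v$, with non-zero speed. So every jump has size one and is also a breakpoint. There are at least $2m^2$ of them, while $N=6m+3$. Remark 1 extends the bound to every degree.

**(b)** Put $u=-v$, so that $u_1>0>u_2$. By Theorem 1 and Proposition 3, the convex function $h(t)=\varphi_{\bar\mu_{f_t}}(u)$ has $O(N^{4/3})$ breakpoints.

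The same holds with $u+(A,0,0)$ in place of $u$. For large $A$, the resulting function is $Ar-\langle\bar\mu_{f_t},a_v\rangle$. Since
$$\varphi_{\bar\mu_{f_t}}(v)=h(t)+\langle\bar\mu_{f_t},a_v\rangle,$$
we obtain $B_v(N)=O(N^{4/3})$.

Next, take the right derivative of (1) with respect to $u_0$. It shows that $\bar\mu_{f_t}(\{a_u\ge0\})$ is the largest size $|I|$ of a maximizer. The set of maximizers is constant on each open interval where $h$ is affine, because an affine minorant touching $h$ inside that interval agrees with $h$ throughout it. Hence
$$\bar\mu_{f_t}(\{a_v>0\})=r-\bar\mu_{f_t}(\{a_u\ge0\})$$
can jump only at breakpoints of $h$. This gives $J_v(N)=O(N^{4/3})$.

**(c)** Use the filtrations of Section 4.2. By Lemma 3, $n_v$ alternates between $0$ and $1$ along the $q$ sample times of each of the $q^3$ points. This gives at least $(q-1)q^3$ jumps.

At the same times, $\varphi_{\mu_{f_t}}(v)$ is alternately zero and positive. So it is not affine on any interval containing three consecutive sample times of one point. This gives at least $\lfloor(q-1)/2\rfloor q^3$ breakpoints.

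By Lemma 2 and Remark 1, the construction uses $O(q^3\log^2q)$ simplices in any fixed degree $k\ge1$. Choosing $q$ of order $(N/\log^2N)^{1/3}$ completes the proof. $\blacksquare$
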